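# A Square-Root Law for CSI-Free Positioning of Movable Antenna Arrays under Zero-Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract**—An access point with $M$ movable antennas (MAs) on a line serves $K$ devices and observes one noisy sum-rate report per slot. We ask how close it can come to the globally optimal placement in polynomial time. We assume a bounded Lipschitz channel, an initial placement with a well-conditioned Gram matrix, a region at least twice the packed length of the array, and a per-device signal-to-noise ratio of at least $1/K$. For zero-forcing, we give an algorithm that uses no channel state information (CSI) and comes within $O(\sqrt{K/M}+(K/M)\ln K)$ nats per device of the optimum. Its reports, travel and computation are polynomial in both $M$ and $K$, and it needs neither a kernel model nor an optimization oracle. For $K=\Theta(M^\gamma)$ with $1/3\le\gamma<1$, we prove that a loss below a constant multiple of $\sqrt{K/M}$ is NP-hard to guarantee on this class of channels, even with perfect CSI. In that range, unless NP = RP, perfect CSI improves the worst-case loss of polynomial-time positioning by at most a constant factor.

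## I. Introduction

An MA array changes its channel by relocating its elements [1]. With several devices, the sum rate couples all the positions through the channel Gram matrix, and a minimum spacing couples them again through the feasible set. Few global guarantees are known, even with perfect CSI. For one device, dynamic programming finds the best placement on a grid [2]. For several devices, globally optimal methods such as [3] have no polynomial bound on their running time. Faster methods include a discrete design for mutual information [4] and a general solver that converges to Karush–Kuhn–Tucker points [5].

Without CSI, a placement must be visited before it can be assessed. Zeroth-order ascent [6] searches locally, and the bandit policy of [7] translates a rigid array. Choi, Tae, Lee and Hong introduced a bandit model with limited speed and costly movement, first for one antenna [8] and then for an array [9]. They prove a dynamic regret of $\tilde O(M^{5/4}T^{7/8}V_T^{1/8})$ under two premises: the reward contains only unary and pairwise interactions, and a combinatorial acquisition function is maximized exactly in every slot. They note that the first only approximates the sum rate and that the second is NP-hard in general. They also argue heuristically that the approximation improves as the load $K/M$ falls.

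This leaves open what a polynomial-time access point can guarantee for the actual sum rate, and how the load enters. We make three contributions.

- For zero-forcing (ZF) under Assumption 1 (bounded Lipschitz channel, well-conditioned initial placement, signal-to-noise ratio at least $1/K$) and $D\ge2Md$, rate reports suffice to come within $O(\sqrt{K/M}+(K/M)\ln K)$ per device of the global optimum in polynomial time. To our knowledge, no vanishing loss in time polynomial in both $M$ and $K$ was known for such channels, even with perfect CSI.
- The same loss per slot holds for a changing channel under speed and energy limits, up to a total overhead linear in the variation budget.
- The order $\sqrt{K/M}$ is optimal on this class when $K=\Theta(M^\gamma)$ and $1/3\le\gamma<1$, unless NP = RP. The lower bound also covers regularized ZF and maximum-ratio transmission. It excludes regret $\mathrm{poly}(M)\,T^{1-\varepsilon}$ for the actual sum rate in polynomial time.

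Several ingredients are borrowed. The concavity of Schur complements is classical. Maximizing a linearization is the Frank–Wolfe step [10], carried out here by the dynamic program of [2]. The closest analyses are those of exchange algorithms in experimental design [11], [12], where the vectors are known and there is no spacing constraint. Exchanges along alternating paths are standard for matchings, and cutting at every possible offset is the shifting technique [13]. The reduction follows discrepancy hardness proofs [14], [15] in starting from set splitting and amplifying with an orthogonal design.

Section II gives the model, Section III the algorithm, Section IV its analysis, and Section V the lower bound. Section VI concludes.

*Notation:* For a function $f$ and a finite set $Z$, $f(Z)=\sum_{x\in Z}f(x)$. The symmetric difference is $\triangle$, and $X-x+y$ is $X$ with $x$ replaced by $y$. Rates are in nats. In Sections III–V, the constants in $O(\cdot)$ are absolute.

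## II. System Model and Problem Formulation

### A. System Model

We use the model of [9]. A subset of $[0,D]$ is *separated* if its points are at least $d$ apart. A *configuration* is a separated set of $M$ points, and $\mathcal C$ is the set of configurations. Two points *conflict* if their distance is less than $d$. Any point conflicts with at most two points of a separated set. We assume $D\ge2Md$, which holds with equality in the simulations of [9].

The array starts at $X_0\in\mathcal C$. Each antenna moves at most $\rho_{\max}$ per slot and pays $c_{\rm e}$ per unit distance. The sorted position vectors form a convex set, so any configuration can be reached from any other in $\lceil D/\rho_{\max}\rceil$ slots.

Let $h_k(x)$ be the channel of device $k$ at position $x$, and put $\mathbf a(x)=[h_1(x),\dots,h_K(x)]^{\mathsf H}$. A finite set $Z$ has Gram matrix
$$\boldsymbol\Psi(Z)=\sum_{x\in Z}\mathbf a(x)\mathbf a(x)^{\mathsf H}.$$
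Under ZF with unit-norm beams, the sum rate is $g(Z)=\phi(\boldsymbol\Psi(Z))$, where
$$\phi(\boldsymbol\Psi)=\sum_{k=1}^K\ln\big(1+P_kS_k(\boldsymbol\Psi)\big),\qquad S_k(\boldsymbol\Psi)=\min_{\mathbf z:\,z_k=1}\mathbf z^{\mathsf H}\boldsymbol\Psi\mathbf z. \tag{1}$$
Here $P_k$ is the signal-to-noise ratio of device $k$, including its path loss. For invertible $\boldsymbol\Psi$, $S_k$ is the usual ZF gain $1/[\boldsymbol\Psi^{-1}]_{kk}$. We omit the constant duty factor of [9]. By (1), $\phi$ is nondecreasing in the semidefinite order, and $\phi((1+\delta)\boldsymbol\Psi)\le\phi(\boldsymbol\Psi)+K\delta$ for $\delta\ge0$.

The channel may change from slot to slot, following a sequence fixed in advance. In slot $t$, the positioning policy sees only $r_t=g_t(X_t)+\epsilon_t$.

### B. Problem Formulation

For a static channel, the *loss* of $X$ is $g^\star-g(X)$, where $g^\star=\max_{\mathcal C}g$.

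For a changing channel, the dynamic regret $\mathcal R_T$ compares the total rate, net of actuation energy, with that of the best feasible trajectory from $X_0$. It is at most the sum of the per-slot losses plus the energy spent by the policy. The variation budget is $V_T=\sum_{t=2}^T\sup_{\mathcal C}|g_t-g_{t-1}|$, and $g_{\max}$ is a known upper bound on the rates.

## III. Anchored Exchange Search

The algorithm has an accuracy parameter $\delta\le1/100$ and an integer grid parameter $s$. Write
$$\bar q=K/M,\qquad \eta=\delta\bar q,\qquad b=\lceil1/\delta\rceil .$$
To *test* a configuration $X$ is to move there and average the reports into an estimate $\hat g(X)$.

### A. Grid and Anchor

Let $\mathcal G$ consist of $X_0$ and the multiples of $d/s$ in $[0,D]$. There are at least $2Ms+1$ such multiples, and any point conflicts with at most $2s$ of them. Hence every set of at most $M$ points has a *free point*: a point of $\mathcal G$ that conflicts with none of them.

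The *anchor* $A$ contains each point of $X_0$ independently with probability $\delta$. Every tested configuration contains $A$, which keeps the Gram matrix away from singularity. Put $m=M-|A|$.

### B. Price Estimation from Probes

At the current configuration $X\supseteq A$, let $B=X\setminus A$ and choose a free point $u$ of $X$. Let $\mathcal V$ be the set of points of $\mathcal G$ that conflict with no point of $A\cup\{u\}$. Note that $B\subseteq\mathcal V$. We test $X$ and the following *probes*, which estimate the value of each position relative to $u$.

For each $x\in B$, test $X-x+u$ and set
$$\hat q(x)=\hat g(X)-\hat g(X-x+u). \tag{2}$$
Let $p$ minimize $\hat q$ over $B$.

For each $y\in\mathcal V\setminus B$, let $N(y)\subseteq B$ be the set of antennas that conflict with $y$, or $\{p\}$ if there are none. Form $X_y$ from $X$ by removing $N(y)$ and adding $y$, and also adding $u$ if $|N(y)|=2$. This is a configuration. Test it and set
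$$\hat q(y)=\hat g(X_y)-\hat g(X)+\hat q(N(y)). \tag{3}$$

### C. Target Selection and Exchanges

The *target* $Y$ maximizes $\hat q(Y)$ over the separated subsets of $\mathcal V$ with $m$ points. A dynamic program over the rightmost point and the number of points finds it exactly.

The estimates describe only small changes, so we split the move toward $Y$ into short pieces. For $o=0,\dots,b-1$, let $Y_o$ be $Y$ without the points whose rank from the left is congruent to $o$ modulo $b$.

**Lemma 1 (Exchanges).** *The set $B\triangle Y_o$ can be partitioned in polynomial time into at most $M$ sets $W$, each of at most $4b$ points, such that $X\triangle W$ is separated, contains $A$, and has $M$ or $M-1$ points.*

*Proof.* Join the conflicting pairs in $B\triangle Y_o$. Such a pair has one point from each of $B$ and $Y_o$. No third point lies between them, since it would conflict with both. Each component is therefore a path that alternates between $B$ and $Y_o$.

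Successive points of $Y_o$ on a path are less than $2d$ apart, so they have consecutive ranks in $Y$. A path thus has at most $b-1$ points of $Y_o$, and at most $2b-1$ points in total.

The surplus of a path, its number of points of $Y_o$ minus its number of points of $B$, is $-1$, $0$ or $1$. The surpluses sum to $|Y_o|-m\le0$. Merge each path of surplus $1$ with a distinct path of surplus $-1$. Each resulting set $W$ has surplus $0$ or $-1$, so it contains a point of $B$, and there are at most $M$ sets. An inserted point conflicts with no point of $A$ or $B\cap Y_o$, and its conflicts in $B\setminus Y_o$ are removed by the same $W$. ∎

Adding a free point to $X\triangle W$ when it has $M-1$ points gives a configuration, which we call an *exchange*.

### D. Complexity

**Algorithm 1 (Anchored exchange search, failure probability $\beta\le1/2$).** Perform $\lceil\log_2(2/\beta)\rceil$ independent runs of the following steps.

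1. Draw $A$. Abandon the run if $|A|>10\delta M$. Otherwise set $X=X_0$.
2. Test $X$ and its probes, and compute the target $Y$.
3. Test the exchanges for all $b$ offsets.
4. If a probe or exchange $X'$ has $\hat g(X')>\hat g(X)+3\eta$, set $X=X'$ and return to step 2. Otherwise stop.

Each run is limited to $\lceil M^{3/2}\rceil+1$ rounds. Return the final configuration with the largest estimate, or $X_0$ if every run was abandoned.

A round makes at most $1+|\mathcal G|+bM$ tests, and its computation is polynomial in $M$, $b$ and $|\mathcal G|$.

## IV. Regret Analysis

### A. Preliminaries

**Assumption 1 (Channel).** There are known $\Lambda,\mu\ge1$ such that, in every slot and for all $k,x,y$,
$$|h_k(x)|\le1,\qquad |h_k(x)-h_k(y)|\le\Lambda\frac{|x-y|}{d},\qquad \boldsymbol\Psi(X_0)\succeq\frac M\mu\mathbf I,\qquad P_k\ge\frac1K .$$

**Assumption 2 (Noise).** Given the past, $\epsilon_t$ is $\sigma$-sub-Gaussian with mean zero, and $\sigma$ is known.

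A sum of plane waves of wavelength $\lambda$ and total amplitude at most one meets the first two conditions with $\Lambda=\max\{1,2\pi d/\lambda\}$. The third is a favorable-propagation condition on the initial placement alone. Other configurations may be singular. Since $S_k\le M$ on $\mathcal C$ and $S_k\ge M/\mu$ at $X_0$,
$$g^\star-g(X_0)\le K\ln\mu. \tag{4}$$

We set
$$\delta=\max\Big\{2\mu\sqrt{\tfrac KM},\ 12\mu\tfrac KM\ln(10K)\Big\},\qquad s=\lceil\Lambda\sqrt M\rceil, \tag{5}$$
and suppose that $\delta\le1/100$. The quantity $\nu=\delta M/(2\mu)$ then satisfies
$$\nu\ge K/\delta,\qquad \nu\ge6K\ln(10K). \tag{6}$$

We use the matrix Chernoff bounds [16]. Let $\mathbf Y$ be a sum of independent positive semidefinite $K\times K$ matrices of norm at most $R$, with $m_-\mathbf I\preceq\mathbb E\mathbf Y\preceq m_+\mathbf I$. Then, for $t\ge em_+$,
$$\Pr[\lambda_{\min}(\mathbf Y)\le m_-/2]\le Ke^{-m_-/(8R)},\qquad \Pr[\lambda_{\max}(\mathbf Y)\ge t]\le K(em_+/t)^{t/R}. \tag{7}$$

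The channel is static until Theorem 1.

### B. Linearization and the Anchor

For $\boldsymbol\Psi\succ0$, the minimizer in (1) is $\mathbf z_k=S_k\boldsymbol\Psi^{-1}\mathbf e_k$. Define
$$\mathbf Q=\mathbf Q(\boldsymbol\Psi)=\sum_k\frac{P_k\,\mathbf z_k\mathbf z_k^{\mathsf H}}{1+P_kS_k},\qquad\text{so that}\qquad \operatorname{tr}(\mathbf Q\boldsymbol\Psi)\le K .$$

**Lemma 2 (Linearization).** *Let $\boldsymbol\Psi\succ0$.*

*(a) If $\boldsymbol\Psi+\mathbf E\succeq0$, then $\phi(\boldsymbol\Psi+\mathbf E)\le\phi(\boldsymbol\Psi)+\operatorname{tr}(\mathbf{QE})$.*

*(b) Let $\mathbf E=\mathbf E_+-\mathbf E_-$ with $\mathbf E_\pm\succeq0$, and suppose that $\mathbf F=\mathbf E_++\mathbf E_-\preceq\theta\boldsymbol\Psi$ with $\theta\le1/3$. Then*
$$\phi(\boldsymbol\Psi+\mathbf E)\ge\phi(\boldsymbol\Psi)+\operatorname{tr}(\mathbf{QE})-4\theta\operatorname{tr}(\mathbf{QF}).$$

*Proof.* Part (a) follows from $S_k(\boldsymbol\Psi+\mathbf E)\le S_k+\mathbf z_k^{\mathsf H}\mathbf E\mathbf z_k$ and the concavity of the logarithm.

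For (b), fix $k$ and write $\mathbf z=\mathbf z_k$. A feasible vector in (1) is $\mathbf z+\mathbf w$ with $w_k=0$, and then $\mathbf w^{\mathsf H}\boldsymbol\Psi\mathbf z=0$. By Cauchy–Schwarz, $|\mathbf w^{\mathsf H}\mathbf E\mathbf z|^2\le(\mathbf w^{\mathsf H}\mathbf F\mathbf w)(\mathbf z^{\mathsf H}\mathbf F\mathbf z)$. With $v=\mathbf w^{\mathsf H}\boldsymbol\Psi\mathbf w$, this gives
$$(\mathbf z+\mathbf w)^{\mathsf H}(\boldsymbol\Psi+\mathbf E)(\mathbf z+\mathbf w)\ge S_k+\mathbf z^{\mathsf H}\mathbf E\mathbf z+(1-\theta)v-2\sqrt{\theta v\,\mathbf z^{\mathsf H}\mathbf F\mathbf z}.$$
The last two terms sum to at least $-\frac{\theta}{1-\theta}\mathbf z^{\mathsf H}\mathbf F\mathbf z\ge-\frac32\theta\,\mathbf z^{\mathsf H}\mathbf F\mathbf z$.

Let $e'$ and $f$ be $\mathbf z^{\mathsf H}\mathbf E\mathbf z$ and $\mathbf z^{\mathsf H}\mathbf F\mathbf z$ multiplied by $P_k/(1+P_kS_k)$, so that $|e'|\le f\le\theta$. The rate of device $k$ changes by at least $\ln(1+y)$, where $y=e'-\frac32\theta f$ and $|y|\le\frac32f\le\frac12$. On this range, $\ln(1+y)\ge y-y^2\ge e'-4\theta f$. Sum over $k$. ∎

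Call the anchor *good* if $|A|\le10\delta M$, $\boldsymbol\Psi(A)\succeq\nu\mathbf I$, and some separated set $Z$ satisfies
$$A\subseteq Z\subseteq\mathcal G,\qquad |Z\setminus A|\le M,\qquad g(Z)\ge g^\star-48K\delta. \tag{8}$$

**Lemma 3 (Anchor).** *The anchor is good with probability at least $1/2$.*

*Proof.* Round an optimal configuration $X^\star$ down to multiples of $d/s$. The result $X'$ is separated, and each vector $\mathbf a(x)$ changes by at most $\sqrt{K/M}$ in norm. The inequality $|v+w|^2\le(1+\delta)(|v|^2+|w|^2/\delta)$ and (6) give
$$\boldsymbol\Psi(X^\star)\preceq(1+\delta)\bar{\boldsymbol\Psi},\qquad \bar{\boldsymbol\Psi}=\boldsymbol\Psi(X')+\nu\mathbf I .$$
Hence $\phi(\bar{\boldsymbol\Psi})\ge g^\star-K\delta$.

For $x\in X_0$, let $X'_x$ be the set of points of $X'$ that conflict with $x$. Put $\mathbf E=\sum_{x\in A}\boldsymbol\Psi(X'_x)$, whose mean is at most $2\delta\bar{\boldsymbol\Psi}$. Each of the following fails with probability at most $1/10$:

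- $|A|\le10\delta M$, by Markov's inequality.
- $\operatorname{tr}(\mathbf Q(\bar{\boldsymbol\Psi})\mathbf E)\le20K\delta$, by Markov's inequality.
- $\boldsymbol\Psi(A)\succeq\nu\mathbf I$, by (6) and (7) with $R=K$ and $m_-=2\nu$.
- $\mathbf E\preceq\bar{\boldsymbol\Psi}/3$. Apply (7) to $\bar{\boldsymbol\Psi}^{-1/2}\mathbf E\bar{\boldsymbol\Psi}^{-1/2}$ with $R=2K/\nu$ and $m_+=2\delta$. The bound is $K(6e\delta)^{\nu/(6K)}\le Ke^{-\nu/(6K)}\le1/10$.

Suppose that all four hold. Let $Z$ consist of $A$ and the points of $X'$ that conflict with no point of $A$. Then $\boldsymbol\Psi(Z)\succeq\bar{\boldsymbol\Psi}-\mathbf E$. Lemma 2(b) gives $g(Z)\ge\phi(\bar{\boldsymbol\Psi})-\frac73\cdot20K\delta$, which implies (8). ∎

### C. Prices at a Stopping Point

In this subsection and the next, the anchor is good, every estimate is within $\eta$ of the true rate, and a run stops at $X$ in step 4. Every probe and exchange $X'$ of the last round then has $g(X')\le g(X)+5\eta$.

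With $\boldsymbol\Psi=\boldsymbol\Psi(X)$, define the *price* and the *leverage* of a position by
$$q(y)=\mathbf a(y)^{\mathsf H}\mathbf Q\,\mathbf a(y),\qquad \ell(y)=\mathbf a(y)^{\mathsf H}\boldsymbol\Psi^{-1}\mathbf a(y).$$
Since $\boldsymbol\Psi\succeq\nu\mathbf I$ and $\mathbf a(y)\mathbf a(y)^{\mathsf H}\preceq\ell(y)\boldsymbol\Psi$,
$$q(X)\le K,\qquad \ell(y)\le\delta,\qquad q(y)\le K\delta. \tag{9}$$

For a finite set $X'$, put $W=X\triangle X'$. If $\ell(W)\le1/3$, Lemma 2 gives
$$0\le q(X')-q(X)-\big[g(X')-g(X)\big]\le4\ell(W)q(W). \tag{10}$$
For any value of $\ell(W)$, it follows that
$$g(X')\le g(X)+5\eta\ \Longrightarrow\ q(X')-q(X)\le5\eta+4\ell(W)q(W). \tag{11}$$
Indeed, when $\ell(W)>1/3$, the bound $q(X')-q(X)\le q(W)$ already suffices.

Let $\omega(y)$ be $\bar q$ plus the total price of the points of $X$ at distance less than $d$ from $y$. For every separated set $U$ with $|U|\le M$,
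$$\omega(U)\le M\bar q+2q(X)\le3K. \tag{12}$$

**Lemma 4 (Probes).** *For every $y\in\mathcal V$, $q(y)=O(\omega(y))$ and $|\hat q(y)-q(y)+q(u)|=O(\delta\omega(y))$.*

*Proof.* A probe has $|W|\le4$, so (10) applies with $4\ell(W)\le16\delta\le1/6$. The cheapest point $x_*$ of $B$ has $q(x_*)\le K/m\le2\bar q$. By (11), its probe gives
$$q(u)-q(x_*)\le5\eta+\tfrac16\big(q(u)+q(x_*)\big),$$
so $q(u)=O(\bar q)$. For $x\in B$, (2) and (10) give
$$|\hat q(x)-q(x)+q(u)|\le2\eta+16\delta\big(q(x)+q(u)\big). \tag{13}$$
This proves the lemma on $B$, where $\omega(x)=\bar q+q(x)$. Combined with $\hat q(p)\le\hat q(x_*)$, it also gives $q(p)=O(\bar q)$.

Now let $y\in\mathcal V\setminus B$. Then $q(N(y))=O(\omega(y))$, and (11) gives
$$q(y)-q(N(y))\le5\eta+\tfrac16\big(q(y)+q(N(y))+q(u)\big).$$
Hence $q(y)=O(\omega(y))$. Finally,
$$q(X_y)-q(X)+\sum_{x\in N(y)}\big(q(x)-q(u)\big)=q(y)-q(u).$$
By (10) and (13), the estimate (3) differs from the left side by $O(\delta\omega(y))$. ∎

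An exchange moves about $1/\delta$ antennas, so the bound $\ell\le\delta$ is too weak to control its linearization error. The next lemma shows that stopping forces much smaller leverages on average. The reason is that a poorly conditioned $X$ would give the positions of $X_0$ high prices, and some probe would then improve the rate.

**Lemma 5 (Conditioning at a stopping point).** *Every position $y$ satisfies $\ell(y)=O\big(\sqrt{\mu\bar q\,q(y)}\big)$. Every separated set $U\subseteq\mathcal V$ with $|U|\le M$ satisfies*
$$\sum_{y\in U}q(y)^{3/2}=O\big(M(\mu\bar q)^{3/2}\big).$$

*Proof.* All points of $X_0\setminus A$ lie in $\mathcal V$, except at most two that conflict with $u$. By (9), (12) and Lemma 4, $q(X_0)=O(K)$. Assumption 1 then gives
$$\operatorname{tr}\mathbf Q\le(\mu/M)\,q(X_0)=O(\mu\bar q).$$

Let $\mathbf R=\boldsymbol\Psi^{-1}$, let $\boldsymbol\Gamma=\operatorname{diag}(R_{kk})=\operatorname{diag}(1/S_k)$, and let $\tilde{\mathbf Q}=\mathbf R\boldsymbol\Gamma^{-1}\mathbf R$. Since $P_kS_k\ge\nu/K\ge1$, we have $\mathbf Q\preceq\tilde{\mathbf Q}\preceq2\mathbf Q$. Therefore
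$$\tau:=\operatorname{tr}\tilde{\mathbf Q}=\sum_{j,k}S_k|R_{jk}|^2=O(\mu\bar q).$$
The terms with $j=k$ show that $\operatorname{tr}\boldsymbol\Gamma\le\tau$.

Put $\mathbf C=\boldsymbol\Gamma^{-1/2}\mathbf R\boldsymbol\Gamma^{-1/2}$ and $\mathbf v_y=\boldsymbol\Gamma^{1/2}\mathbf a(y)$. Using $|h_k|\le1$ for the first relation,
$$\|\mathbf v_y\|^2\le\tau,\qquad \ell(y)=\mathbf v_y^{\mathsf H}\mathbf C\mathbf v_y,\qquad q(y)\le\mathbf v_y^{\mathsf H}\mathbf C^2\mathbf v_y\le2q(y).$$
Cauchy–Schwarz gives $\ell(y)^2\le2\tau q(y)$, which is the first claim.

Hölder's inequality in an eigenbasis of $\mathbf C$ gives $(\mathbf v^{\mathsf H}\mathbf C^2\mathbf v)^{3/2}\le\|\mathbf v\|\,\mathbf v^{\mathsf H}\mathbf C^3\mathbf v$. Since $\sum_{x\in X}\mathbf v_x\mathbf v_x^{\mathsf H}=\mathbf C^{-1}$ and $S_j\le M$,
$$\sum_{x\in X}q(x)^{3/2}\le\sqrt\tau\operatorname{tr}\mathbf C^2=\sqrt\tau\sum_{j,k}S_jS_k|R_{jk}|^2\le M\tau^{3/2}.$$
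For $y\in U$, Lemma 4 gives $q(y)=O(\omega(y))$. Each $\omega(y)$ has at most three terms, and each point of $X$ contributes to at most two of the $\omega(y)$. The second claim follows. ∎

### D. From Local to Global Optimality

**Lemma 6 (Global optimality).** *The stopping point satisfies $g(X)\ge g^\star-O(K\delta)$.*

*Proof.* Fix an offset $o$. Adding a point cannot lower the rate, so every set $W$ of Lemma 1 has $g(X\triangle W)\le g(X)+5\eta$. Summing (11) over these sets gives
$$q(Y_o)-q(B)\le5M\eta+4\sum_W\ell(W)q(W).$$
By Chebyshev's sum inequality,
$$\Big(\sum_{y\in W}q(y)^{1/2}\Big)\Big(\sum_{y\in W}q(y)\Big)\le4b\sum_{y\in W}q(y)^{3/2}.$$
The sets $W$ are disjoint subsets of $B\cup Y$, so Lemma 5 and (5) yield
$$\sum_W\ell(W)q(W)=O\big(bM(\mu\bar q)^2\big)=O(bK\delta^2)=O(K\delta).$$
The average of $q(Y_o)$ over the offsets is $(1-1/b)\,q(Y)$. Since $M\eta=K\delta$ and $q(B)\le K$,
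$$q(Y)\le q(B)+O(K\delta). \tag{14}$$

Take $Z$ from (8), and delete from $Z\setminus A$ the at most two points that conflict with $u$. If more than $m$ points remain, keep the $m$ with the highest prices. If fewer remain, repeatedly add a free point of their union with $A\cup\{u\}$, which has at most $M$ points before each addition. The result is a separated set $U\subseteq\mathcal V$ with $m$ points and
$$q(U)\ge(1-10\delta)\big(q(Z\setminus A)-2K\delta\big).$$

The choice of the target gives $\hat q(U)\le\hat q(Y)$. Both sets have $m$ points, so the shift $q(u)$ in Lemma 4 cancels, and (12) gives $q(U)\le q(Y)+O(K\delta)$. With (14), we obtain
$$q(Z)-q(X)=q(Z\setminus A)-q(B)\le O(K\delta).$$
Lemma 2(a) now gives $g(Z)\le g(X)+O(K\delta)$, and (8) completes the proof. ∎

### E. Main Result

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $D\ge2Md$, and suppose that $\delta$ in (5) is at most $1/100$. There is an absolute constant $C$ for which the following statements hold under ZF.*

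*(a) For a static channel, with probability at least $1-\beta$, Algorithm 1 returns a configuration $X$ with*
$$g(X)\ge g^\star-CK\delta .$$
*It makes at most $N=O\big(\Lambda M^2(D/d)\ln(2/\beta)\big)$ tests, each using $O\big(1+\sigma^2(M/K)^3\ln(N/\beta)\big)$ reports. Its computation is polynomial in these quantities.*

*(b) For a changing channel, restarting Algorithm 1 periodically gives*
$$\mathbb E[\mathcal R_T]\le(C+3)K\delta\,T+\Pi\,(1+V_T),$$
*where $\Pi$ is polynomial in $M$, $\Lambda$, $D/d$, $D/\rho_{\max}$, $\sigma$, $g_{\max}$ and $c_{\rm e}\rho_{\max}$. The policy knows neither $T$ nor $V_T$.*

*Proof.* (a) By (5), $1/\delta\le\sqrt M/(2\mu)$. The bound on $N$ follows from Section III-D and $|\mathcal G|=O(\Lambda\sqrt M\,D/d)$.

Use $1+\lceil8\sigma^2\eta^{-2}\ln(4N/\beta)\rceil$ reports per test, where $\eta^{-2}\le(M/K)^3$. With probability at least $1-\beta/2$, the average noise in every test is at most $\eta/2$ in magnitude. By Lemma 3, some run has a good anchor with probability at least $1-\beta/2$.

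Suppose that all estimates are within $\eta$ of the true rates. Each accepted move then gains more than $\eta$. By (4), a run accepts at most $M\ln\mu/\delta\le M^{3/2}$ moves, so it stops in step 4 within the round limit. Lemma 6 applies to a run with a good anchor, and the final selection loses at most $2\eta$ more.

(b) One slot contributes at most $G=g_{\max}+c_{\rm e}M\rho_{\max}$ in loss and energy. Take $\beta=\min\{1/2,K\delta/G\}$. Allot $\lceil D/\rho_{\max}\rceil$ slots to each relocation, and let $T_0$ be the resulting bound on the duration of Algorithm 1, including the move to its output. In each epoch of $T_1=\lceil T_0/\beta\rceil$ slots, run the algorithm and then hold its output.

Consider a complete epoch whose variation is at most $\eta/2$. On the noise event in (a), every estimate is within $\eta$ of the rate for the first channel of the epoch. The argument of (a) applies to that channel. The expected contribution of the epoch is therefore at most
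$$T_0G+\beta T_1G+T_1(CK\delta+\eta)\le(C+3)K\delta\,T_1 .$$
There are at most $1+2V_T/\eta$ other epochs, and each contributes at most $T_1G$. ∎

**Remark 1 (All loads).** If $\delta>1/100$, holding $X_0$ loses at most $K\ln\mu\le100K\delta\ln\mu$, by (4). For fixed $\mu$, the per-device loss is thus of order at most $\sqrt{K/M}+(K/M)\ln K$ at every load. The constants and the number of reports are large, and we claim no practical gain for small arrays.

## V. Hardness with Perfect CSI

In Lemma 6, cutting the paths costs about $1/b$ per device and linearizing costs about $bK/M$. The square root balances these two costs. We now construct channels on which no efficient algorithm avoids both.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following problem is NP-hard for every fixed rational $\gamma\in[1/3,1)$. The input is a number $g_0$ and an explicit static channel with $K=\Theta(M^\gamma)$, $D=2Md$ and $X_0=\{0,d,\dots,(M-1)d\}$. The channel satisfies Assumption 1 with $\Lambda=4$, $\mu=20$ and $P_k=1$. The task is to distinguish two cases:*

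*(i) Some configuration attains sum rate $g_0$ under each of ZF, regularized ZF and maximum-ratio transmission.*

*(ii) No configuration exceeds $g_0-cK\sqrt{K/M}$ under any precoder of total power $K$.*

*Proof.* We reduce from $(3,2\text{-}2)$ set splitting. An instance consists of four-element sets $\mathcal I_1,\dots,\mathcal I_n$ of $\pm1$ variables, with each variable in at most three sets. A set is satisfied if its variables sum to zero. For some constant $\alpha>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least $\alpha n$ sets [15, Lemma 3.2], a result based on [17].

By adding sets on fresh variables and halving $\alpha$, we may assume that $n$ is a large power of two. By adjusting the unused variables, we may assume that there are exactly $4n$ variables.

*Construction.* Let $L$ be a power of two within a factor two of $n^{(3\gamma-1)/(1-\gamma)}$, and set
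$$K=2nL,\qquad M=4n^2(n+1)L .$$
Then $K=\Theta(M^\gamma)$ and $K\sqrt{K/M}\le\sqrt2L$. Let $\mathbf U$ and $\boldsymbol\chi$ be $\pm1$ Hadamard matrices of orders $K$ and $n$.

Split the coordinates of $\mathbb R^K$ into $L$ blocks. Within a block, call the unit vectors $\mathbf e_1,\dots,\mathbf e_n,\mathbf f_1,\dots,\mathbf f_n$. For $r\le n$ and each variable $i$, put
$$\mathbf w_{ri}=\sum_{j:\,i\in\mathcal I_j}\chi_{rj}\mathbf f_j .$$
The columns of $\boldsymbol\chi$ are orthogonal, so on this block
$$\sum_{r,i}\big(\mathbf e_r\mathbf e_r^{\mathsf T}+\mathbf w_{ri}\mathbf w_{ri}^{\mathsf T}\big)=4n\mathbf I. \tag{15}$$

For every block and every pair $(r,i)$, lay out a *chain* of $2n+1$ sites at spacing $d/2$. It alternates between $n+1$ *plus* sites and $n$ *minus* sites, whose channel vectors are, respectively,
$$\tfrac14\sqrt{\tfrac n{n+1}}\;\mathbf U(\mathbf e_r+\mathbf w_{ri})\qquad\text{and}\qquad\tfrac14\,\mathbf U(\mathbf e_r-\mathbf w_{ri}).$$
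Start successive chains at multiples of $(n+1)d$, so that the plus sites are exactly $X_0$. Let the field decay linearly to zero within $d/4$ of each site and vanish elsewhere. Each $\mathbf w_{ri}$ has at most three nonzero entries, so $|h_k|\le1$ and $\Lambda=4$ is valid.

*Gram matrices.* Two antennas at distance less than $d/4$ from equal or adjacent sites of a chain would conflict. Moving each antenna with a nonzero channel to its site can only increase $\boldsymbol\Psi$. For upper bounds, it therefore suffices to consider selections of pairwise nonadjacent sites.

Suppose that chain $(r,i)$ uses $k^+$ plus sites and $k^-$ minus sites. Put
$$\theta^+=\frac{k^+}{n+1},\qquad \theta^-=\frac{k^-}{n},\qquad y_{ri}=\theta^+-\theta^-,\qquad \Delta_{ri}=1-\theta^+-\theta^- .$$
If $k^-\ge1$, the minus sites exclude at least $k^-+1$ plus sites. Then $k^++k^-\le n$, so $\Delta_{ri}\ge\theta^+/n$. In all cases $\Delta_{ri}\ge0$ and
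$$1-|y_{ri}|=\Delta_{ri}+2\min(\theta^+,\theta^-)\le3n\Delta_{ri}. \tag{16}$$

The Gram matrix is $\boldsymbol\Psi=\frac n{16}\mathbf U\operatorname{diag}(\boldsymbol\Phi_1,\dots,\boldsymbol\Phi_L)\mathbf U^{\mathsf T}$, where each block has the form
$$\boldsymbol\Phi=\sum_{r,i}\Big[(1-\Delta_{ri})\big(\mathbf e_r\mathbf e_r^{\mathsf T}+\mathbf w_{ri}\mathbf w_{ri}^{\mathsf T}\big)+y_{ri}\big(\mathbf e_r\mathbf w_{ri}^{\mathsf T}+\mathbf w_{ri}\mathbf e_r^{\mathsf T}\big)\Big].$$
Put $\zeta_{rj}=\sum_{i\in\mathcal I_j}y_{ri}$. The entry $\mathbf e_r^{\mathsf T}\boldsymbol\Phi\mathbf f_j$ equals $\chi_{rj}\zeta_{rj}$. Together with (15), this gives
$$0\preceq\boldsymbol\Phi\preceq8n\mathbf I,\qquad \operatorname{tr}\boldsymbol\Phi\le8n^2-\sum_{r,i}\Delta_{ri},\qquad \|\boldsymbol\Phi-4n\mathbf I\|_{\rm F}^2\ge2\sum_{r,j}\zeta_{rj}^2. \tag{17}$$
With $\varrho=n^2K/4$, the eigenvalues of $\boldsymbol\Psi$ are $\varrho\xi_1,\dots,\varrho\xi_K$, where the $\xi_k\in[0,2]$ are the eigenvalues of the blocks $\boldsymbol\Phi/(4n)$.

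At $X_0$, every $\Delta_{ri}$ is zero and every $\zeta_{rj}$ is four, so $\xi_k=1\pm n^{-1/2}\ge1/2$. Hence $\boldsymbol\Psi(X_0)\succeq(n^2K/8)\mathbf I\succeq(M/20)\mathbf I$ for $n\ge4$, which verifies Assumption 1. Set $g_0=K\ln(1+\varrho)$.

*Satisfiable instances.* In chain $(r,i)$, occupy all the sites that have the sign of variable $i$. Place the spare antennas at $Md,(M+1)d,\dots$, where the field vanishes. All $\Delta_{ri}$ and $\zeta_{rj}$ are zero, so $\boldsymbol\Psi=\varrho\mathbf I$. The three precoders coincide and attain $g_0$.

*Instances far from satisfiable.* Fix a block and an index $r$, and round each $y_{ri}$ to a nearest sign. At least $\alpha n$ sets then have a sum of magnitude at least two. For each such set, (16) gives $2\le|\zeta_{rj}|+3n\sum_{i\in\mathcal I_j}\Delta_{ri}$, and hence
$$\zeta_{rj}^2+3n\sum_{i\in\mathcal I_j}\Delta_{ri}\ge1 .$$
Each variable lies in at most three sets, so summing over these sets and over $r$ yields
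$$\sum_{r,j}\zeta_{rj}^2+9n\sum_{r,i}\Delta_{ri}\ge\alpha n^2. \tag{18}$$

The sum rate of any precoder is at most the capacity with cooperating receivers. That capacity is the maximum of $\sum_k\ln(1+\varrho\xi_k\pi_k)$ over $\pi_k\ge0$ with $\sum_k\pi_k\le K$ [18], and it is nondecreasing in $\boldsymbol\Psi$. Let $\varepsilon=\varrho^{-1/2}\le1$. Then $1+\varrho\xi\pi\le\varrho(\xi+\varepsilon)(\pi+\varepsilon)$ and $\sum_k\ln(\pi_k+\varepsilon)\le K\varepsilon$. For $\xi\in[0,2]$, Taylor's theorem gives
$$\ln(\xi+\varepsilon)\le\varepsilon+\frac{\xi-1}{1+\varepsilon}-\frac{(\xi-1)^2}{18}.$$
By (17), the sum rate is therefore at most
$$K\ln\varrho+2K\varepsilon-\sum_{\text{blocks}}\Big[\frac1{8n}\sum_{r,i}\Delta_{ri}+\frac1{144n^2}\sum_{r,j}\zeta_{rj}^2\Big].$$
By (18), each bracket is at least $\alpha/144$, while $2K\varepsilon=8L/\sqrt K$. For large $n$, the sum rate is at most $g_0-\alpha L/200$. This proves (ii) with $c=\alpha/300$. ∎

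**Corollary 1.** *Suppose that NP $\ne$ RP. Consider the channels of Theorem 2 under any of its three precoders, with perfect CSI and fixed actuator parameters.*

*(a) No randomized polynomial-time algorithm achieves a loss of at most $(c/2)K\sqrt{K/M}$, with probability at least $1/2$, on every such channel.*

*(b) For any fixed $\varepsilon>0$, no policy running in time polynomial in $M$ and $T$ guarantees*
$$\mathbb E[\mathcal R_T]\le(c/8)K\sqrt{K/M}\;T+\mathrm{poly}(M)\,T^{1-\varepsilon}.$$

*Proof.* For (a), evaluating the returned configuration would separate the two cases of Theorem 2 with one-sided error.

For (b), the best trajectory earns at least $Tg^\star-\mathrm{poly}(M)$, by moving to an optimum and staying there. For a sufficiently large polynomial $T$, the expected average loss of the policy would be at most $(c/4)K\sqrt{K/M}$. By Markov's inequality, the configuration of a uniformly random slot would contradict (a). ∎

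For large instances of Theorem 2, (5) gives $\delta=40\sqrt{K/M}$. Theorem 1 and Corollary 1 therefore match up to a constant factor. Corollary 1 does not contradict the sublinear regret of [9], which assumes a pairwise reward and an exact maximization oracle.

**Remark 2 (The hard channels).** The fields in Theorem 2 are Lipschitz but not band-limited. We do not claim the same lower bound for sparse multipath with continuous positions and half-wavelength spacing. It does hold for plane-wave channels when $d=\lambda$ and the positions are restricted to multiples of $\lambda/2$. The proof then uses only the values on that grid, which a discrete Fourier expansion realizes with $O(M)$ paths.

## VI. Conclusion

For a linear array under Assumption 1 with $D\ge2Md$, scalar rate reports suffice to approach the globally optimal ZF sum rate in polynomial time. Fix $\mu\ge20$ and $\Lambda\ge4$, and let $D=2Md$ and $K=\Theta(M^\gamma)$. When $\gamma<1/3$, the loss in the total sum rate tends to zero. When $1/3\le\gamma<1$, the best worst-case loss in polynomial time is $\Theta(\sqrt{K/M})$ per device, with or without CSI, unless NP = RP. The exact order for $\gamma<1/3$, a matching algorithm for regularized ZF, and planar regions are not settled here.
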